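# Low CP-Rank Approximation and a Johnson–Lindenstrauss Theorem for the Nonnegative Orthant

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine how well a completely positive matrix can be approximated by one of cp-rank at most $r$. For matrices of order $n$ with diagonal entries at most one, the worst-case entrywise error is of order $\min\{\log^{-2}(2+r/\log n),\,n/r\}$, provided that $r\le(\frac12-\gamma)n^2$ for a fixed $\gamma>0$ and $n$ is large. In particular, $n$ nonnegative vectors of length at most one can be moved into a nonnegative orthant of dimension $\exp(O(\varepsilon^{-1/2}))\log n$ while all inner products change by at most $\varepsilon$. The order of this exponent is optimal for small $\varepsilon\ge\log^{-2}n$. If the two nonnegative factors of the approximation may differ, then inner dimension $O(\varepsilon^{-3}\log n)$ suffices, and the power 3 is optimal. We also find the worst-case Frobenius error relative to the trace, in the same range of $r$.

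**Keywords** Completely positive matrices · Cp-rank · Nonnegative rank · Low-rank approximation · Dimension reduction

**Mathematics Subject Classification (2010)** 15B48 · 15A23 · 46B85

## 1 Introduction

A completely positive matrix is a Gram matrix of nonnegative vectors, and its cp-rank is the least dimension in which these vectors can be chosen; see [19] for background. Drew, Johnson and Loewy [11] conjectured that the cp-rank in order $n\ge4$ never exceeds $n^2/4$. Bomze, Schachinger and Ullrich [6] showed that the maximum is in fact $(\frac12+o(1))n^2$, and Lavi [14] recently sharpened this to $\frac12n^2+O(n)$. Exact factorizations can therefore be very long, and it is natural to ask what is lost by using a short one.

To extend the cp-rank to nonsymmetric matrices, Bomze and Dür [5] consider the Frobenius distance $\delta_r(\mathsf X)$ from a square matrix $\mathsf X$ to the matrices of cp-rank at most $r$. They propose to look for an elbow in this sequence, or for the point where it stabilizes. Already the best approximation for $r=2$ is NP-hard to find [20]. In this paper, we determine how fast the error decays in the worst case, both in the Frobenius norm and entrywise.

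For the ordinary rank, the entrywise question is answered by the Johnson–Lindenstrauss lemma [12]. A positive-semidefinite matrix with diagonal at most one is within $\varepsilon$ of such a matrix of rank $O(\varepsilon^{-2}\log n)$; see [3, 13] for optimality. The random projections behind this result destroy nonnegativity. Abbasi, Klingler and Netzer [1] obtained bounds logarithmic in $n$ when positive-semidefinite matrices take the place of nonnegative vectors. For the cp-rank itself, Maurey's sampling argument [17] controls the Frobenius error, and spectral sparsification [4] gives entrywise error $O(\sqrt{n/r})$. We are not aware of an earlier entrywise bound that tends to zero for some $r=o(n)$.

Let $E(n,r)$ be the worst entrywise error over completely positive matrices of order $n$ with diagonal at most one. Our main result, Theorem 4.2, is that

$$E(n,r)\asymp\min\left\{\frac1{\log^2(2+r/\log n)},\ \frac nr\right\}$$

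for $1\le r\le(\frac12-\gamma)n^2$, where $\gamma>0$ is fixed and $n$ is large. So dimension reduction to $O(\log n)$ is possible inside the orthant at any fixed accuracy, but additional factors help very slowly. The worst-case curve has an elbow at $r\asymp n\log^2n$, where the decay changes from logarithmic to polynomial.

Next, we show that in the same range the worst Frobenius error is of order $\operatorname{tr}(\mathsf X)/\sqrt r$. Thus the Drew–Johnson–Loewy bound fails by as large a distance as sampling permits, up to a constant.

Finally, we drop the symmetry of the factorization. Entrywise accuracy $\varepsilon$ then needs only $O(\varepsilon^{-3}\log n)$ nonnegative rank-one terms, and the power 3 cannot be lowered. The exact cp-rank is at most quadratic in the nonnegative rank. In contrast, we give explicit matrices for which, at accuracy of order $\log^{-2}n$, the former is linear in $n$ and the latter is polylogarithmic. In other norms, approximation is known to remove many separations between ranks [10], whereas here it creates one.

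**Notation** Logarithms are natural unless a base is shown, and $n\ge2$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|\mathsf X\|_{\max}:=\max_{a,b}|X_{ab}|$. Inequalities, maxima and positive parts of vectors are taken entrywise, and $\mathbf e$ is the all-ones vector. The completely positive cone is $\mathcal{CP}_n$. We have $\operatorname{cpr}(\mathsf Y)\le r$ if and only if $\mathsf Y$ is a Gram matrix of vectors in $\mathbb R^r_+$. The nonnegative rank $\operatorname{rank}_+(\mathsf Y)$ is the least number of nonnegative rank-one matrices with sum $\mathsf Y$. Put

$$\delta_r(\mathsf X):=\min_{\operatorname{cpr}(\mathsf Y)\le r}\|\mathsf X-\mathsf Y\|,\qquad \delta_r^{\max}(\mathsf X):=\min_{\operatorname{cpr}(\mathsf Y)\le r}\|\mathsf X-\mathsf Y\|_{\max},$$

$$\mathcal C_n:=\{\mathsf X\in\mathcal{CP}_n: X_{aa}\le1\text{ for all }a\},\qquad E(n,r):=\max_{\mathsf X\in\mathcal C_n}\delta_r^{\max}(\mathsf X).$$

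Clearly $E(n,r)\le1$. By Carathéodory's theorem, $E(n,r)=0$ for $r\ge\binom{n+1}2$. Padding with zero rows and columns transfers all our lower bounds to larger orders. The following elementary inequality will be used twice.

**Lemma 1.1** *For nonnegative numbers $\alpha_1,\dots,\alpha_m$, we have $\big(\sum_i\alpha_i-\max_i\alpha_i\big)^2\le\sum_{i\ne j}\alpha_i\alpha_j$, where the last sum is over ordered pairs.*

*Proof* With $s=\sum_i\alpha_i$, the right-hand side equals $\sum_i\alpha_i(s-\alpha_i)\ge s(s-\max_i\alpha_i)$. □

## 2 Approximation Results

We first compress vectors that are controlled by a common weight vector. All vectors are read through the same random sample of coordinates, as in min-wise hashing [7].

**Lemma 2.1** *Let $J$ be finite, $\mathbf w\in(0,1]^J$, and $K,K',S,\rho>0$. Suppose that $\mathbf u^a,\mathbf v^b\in\mathbb R^J_+$ satisfy, for all $a,b\in\{1,\dots,n\}$,*

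$$\mathbf u^a\le K\mathbf w,\qquad \mathbf v^b\le K'\mathbf w,\qquad \langle\mathbf w,\mathbf u^a\rangle\langle\mathbf w,\mathbf v^b\rangle\le S,\qquad\langle\mathbf u^a,\mathbf v^b\rangle\le\rho .$$

*If $0<\varepsilon\le\min\{\rho,S\}$ and $r>108\,KK'S\rho\,\varepsilon^{-3}\log n$, then there is a map $\varphi:\mathbb R^J_+\to\mathbb R^r_+$ with*

$$|\langle\varphi(\mathbf u^a),\varphi(\mathbf v^b)\rangle-\langle\mathbf u^a,\mathbf v^b\rangle|\le\varepsilon\quad\text{for all }a,b.$$

*Proof* Put $\lambda:=\varepsilon/(2S)$. Form a random set $R\subseteq J$ by including each $j$ independently with probability $\lambda w_j^2\le1$. Define

$$\xi(\mathbf u):=\max_{j\in R}u_j/w_j,$$

with $\xi(\mathbf u)=0$ if $R=\emptyset$. Fix $\mathbf u=\mathbf u^a$ and $\mathbf v=\mathbf v^b$. Bounding both maxima by sums gives

$$\mathbb E\,\xi(\mathbf u)\xi(\mathbf v)\le\lambda\langle\mathbf u,\mathbf v\rangle+\lambda^2S.$$

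For the opposite direction, let $c_j:=u_jv_j/w_j^2$. Then

$$\xi(\mathbf u)\xi(\mathbf v)\ge\max_{j\in R}c_j\ge\sum_{j\in R}c_j-\sum_{\{j,j'\}\subseteq R,\ j\ne j'}\sqrt{c_jc_{j'}},$$

as one sees by pairing a maximizing index with each of the others. The expectation of the last sum is at most $\frac{\lambda^2}2\big(\sum_jw_j\sqrt{u_jv_j}\big)^2$, which is at most $\lambda^2S/2$ by the Cauchy–Schwarz inequality. Hence $Z:=\xi(\mathbf u)\xi(\mathbf v)/\lambda$ satisfies

$$|\mathbb EZ-\langle\mathbf u,\mathbf v\rangle|\le\varepsilon/2 .$$

Moreover, $0\le Z\le B:=2KK'S/\varepsilon$ and $\operatorname{Var}Z\le B\,\mathbb EZ\le2B\rho$.

Take independent copies $\xi_1,\dots,\xi_r$ of $\xi$, and set $\varphi:=(r\lambda)^{-1/2}(\xi_1,\dots,\xi_r)$. By Bernstein's inequality, $\langle\varphi(\mathbf u),\varphi(\mathbf v)\rangle$ differs from $\mathbb EZ$ by more than $\varepsilon/2$ with probability at most

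$$2\exp\left(-\frac{r\varepsilon^2/4}{4B\rho+B\varepsilon/3}\right)\le2\exp\left(-\frac{r\varepsilon^3}{36KK'S\rho}\right)<2n^{-3}\le n^{-2}.$$

A union bound over the $n^2$ pairs completes the proof. □

In general, the entries in one coordinate range over many scales, and no good weight vector exists. We therefore split each coordinate according to scale. For this we use a quadratic partition of unity, a device familiar from the IMS localization formula [8].

**Theorem 2.2** *If $0<\varepsilon\le1$ and $r\ge e^{26/\sqrt\varepsilon}\log n$, then $E(n,r)\le\varepsilon$.*

*Proof* Let $\mathsf X\in\mathcal C_n$ be the Gram matrix of $\mathbf x^1,\dots,\mathbf x^n\in\mathbb R^p_+$, and put $L:=2/\sqrt\varepsilon$. For $k\in\mathbb Z$, define

$$h_k(s):=\begin{cases}\cos\dfrac{\pi(s-kL)}{2L}&\text{if }|s-kL|\le L,\\[1mm]0&\text{otherwise.}\end{cases}$$

On each interval $[kL,(k+1)L]$, the curve $H(s):=(h_k(s))_{k\in\mathbb Z}$ traces a quarter of a unit circle at speed $\pi/(2L)$. Consequently, $\sum_kh_k(s)\le\sqrt2$ and

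$$0\le1-\langle H(s),H(t)\rangle=\tfrac12\|H(s)-H(t)\|^2\le\frac{\pi^2(s-t)^2}{8L^2}.$$

Define $z^a_{(i,k)}:=x^a_i\,h_k(\log x^a_i)$, with value zero if $x^a_i=0$. The inequality between the geometric and logarithmic means says that $\alpha\beta\log^2(\alpha/\beta)\le(\alpha-\beta)^2$ for $\alpha,\beta>0$. Therefore

$$0\le X_{ab}-\langle\mathbf z^a,\mathbf z^b\rangle\le\frac{\pi^2}{8L^2}\|\mathbf x^a-\mathbf x^b\|^2\le\frac{\pi^2}{4L^2}.\tag{1}$$

Let $J$ be the finite set of pairs $(i,k)$ at which some $\mathbf z^a$ is positive, and put $w_{(i,k)}:=e^{(k-1)L}$. Whenever $z^a_{(i,k)}>0$, we have $w_{(i,k)}<x_i^a<e^{2L}w_{(i,k)}$. It follows that

$$\mathbf w\in(0,1]^J,\qquad\mathbf z^a\le e^{2L}\mathbf w,\qquad\langle\mathbf w,\mathbf z^a\rangle\le\sqrt2\,\|\mathbf x^a\|^2\le\sqrt2 .$$

Apply Lemma 2.1 with $\mathbf u^a=\mathbf v^a=\mathbf z^a$, $K=K'=e^{2L}$, $S=2$, $\rho=1$ and accuracy $L^{-2}$. This is allowed because $216e^{4L}L^6<e^{13L}$. By (1), the Gram matrix of the vectors $\varphi(\mathbf z^a)$ is entrywise within $(\pi^2/4+1)L^{-2}\le\varepsilon$ of $\mathsf X$. □

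For large $r$, it is better to remove terms from a given factorization. We use the known method of iterated partial coloring; see Reis and Rothvoss [18] for its use in approximate Carathéodory theorems. The next lemma is the theorem of Lovett and Meka [15], with starting point zero and their tolerance parameter sent to zero.

**Lemma 2.3** *Let $\mathbf v_1,\dots,\mathbf v_m\in\mathbb R^M$ and $c_1,\dots,c_m\ge0$ with $\sum_je^{-c_j^2/16}\le M/16$. Then some $\boldsymbol\theta\in[-1,1]^M$ has at least $M/2$ entries in $\{-1,1\}$ and satisfies $|\langle\boldsymbol\theta,\mathbf v_j\rangle|\le c_j\|\mathbf v_j\|$ for all $j$.*

**Proposition 2.4** *Every $\mathsf X\in\mathcal{CP}_n$ satisfies $\delta^{\max}_r(\mathsf X)\le368\operatorname{tr}(\mathsf X)/r$.*

*Proof* Put $\tau:=\operatorname{tr}\mathsf X$. We may assume $\tau>0$ and $r\ge64$, since otherwise the zero matrix is close enough. Suppose that $\mathsf X=\sum_{l=1}^N\mathbf x_l\mathbf x_l^\top$ with nonnegative $\mathbf x_l$ and $N>r$. After reordering, $\|\mathbf x_l\|^2\le2\tau/N$ for $l\le M$, where $M\ge N/2\ge32$.

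The vectors $\mathbf v_{ab}:=(x_{la}x_{lb})_{l\le M}$ satisfy $\sum_{a,b}\|\mathbf v_{ab}\|^2\le4M\tau^2/N^2$. For the nonzero ones, put $c_{ab}:=46\tau/(N\|\mathbf v_{ab}\|)$. Then

$$\sum e^{-c_{ab}^2/16}\le\sum\frac{16}{c_{ab}^2}\le\frac{64M}{46^2}\le\frac M{32}.$$

Add the vector $(\|\mathbf x_l\|^2)_{l\le M}$ with threshold zero, and apply Lemma 2.3. After changing the sign of $\boldsymbol\theta$ if necessary, at least $N/8$ of its entries equal $-1$. Thus $\mathsf X+\sum_{l\le M}\theta_l\mathbf x_l\mathbf x_l^\top$ has a completely positive factorization with at most $7N/8$ terms. It has trace $\tau$ and is entrywise within $46\tau/N$ of $\mathsf X$.

Repeat this until at most $r$ terms remain. The total error is at most $\frac{46\tau}r\sum_{i\ge0}(7/8)^i=368\tau/r$. □

## 3 A Dyadic Obstruction

For a finite union of intervals $I\subseteq[0,1)$, let $\chi_I$ be its indicator function, normalized in $L^2$. A Gram matrix of finitely many such functions is completely positive with unit diagonal. A dyadic interval has *level* $k$ if its length is $2^{-k}$. We consider the matrix

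$$\mathsf T_D:=\big[\langle\chi_I,\chi_{I'}\rangle\big]_{I,I'}=\left[\frac{|I\cap I'|}{\sqrt{|I|\,|I'|}}\right]_{I,I'}$$

of order $2^{D+1}-1$, indexed by the dyadic intervals of levels $0,\dots,D$. The intervals of level $D$ are called *leaves*.

Throughout this section, $\mathbf f_I\in\mathbb R^r_+$ are vectors whose Gram matrix is entrywise within $\varepsilon$ of $\mathsf T_D$. For $t>0$, we measure their mass above height $t$ by

$$N_t(\mathbf f):=\|(\mathbf f-t\mathbf e)_+\|,\qquad m_k(t):=\Big(2^{-k}\sum_{I\text{ of level }k}N_t(\mathbf f_I)^2\Big)^{1/2}.$$

Nonnegativity forces the entries to grow by a factor $\sqrt2$ per level, up to an error of order $\sqrt\varepsilon$. A similar near-invariance under changes of scale underlies the embezzlement of entanglement [9].

**Lemma 3.1** *Let $\varepsilon\le\frac1{18}$ and $s>0$, and let $j\in\{1,\dots,D\}$ satisfy $2^j\ge64r/s$. If $m_D(2/\sqrt s)\le\frac12$, then $\varepsilon\ge1/(400j^2)$.*

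*Proof* Let $I$ have halves $I_0,I_1$. Then $\sqrt2\chi_I=\chi_{I_0}+\chi_{I_1}$ and $\langle\chi_{I_0},\chi_{I_1}\rangle=0$. Comparing Gram matrices gives

$$\|\sqrt2\,\mathbf f_I-\mathbf f_{I_0}-\mathbf f_{I_1}\|\le(2+\sqrt2)\sqrt\varepsilon,\qquad\|\min\{\mathbf f_{I_0},\mathbf f_{I_1}\}\|^2\le\langle\mathbf f_{I_0},\mathbf f_{I_1}\rangle\le\varepsilon.$$

So $\sqrt2\,\mathbf f_I$ is within $(3+\sqrt2)\sqrt\varepsilon$ of $\max\{\mathbf f_{I_0},\mathbf f_{I_1}\}$. The function $N_t$ is 1-Lipschitz, and

$$N_{\sqrt2t}(\sqrt2\,\mathbf f)=\sqrt2N_t(\mathbf f),\qquad N_t(\max\{\mathbf f,\mathbf g\})^2\le N_t(\mathbf f)^2+N_t(\mathbf g)^2.$$

Hence

$$N_t(\mathbf f_I)\le\Big(\tfrac12N_{\sqrt2t}(\mathbf f_{I_0})^2+\tfrac12N_{\sqrt2t}(\mathbf f_{I_1})^2\Big)^{1/2}+4\sqrt\varepsilon .$$

Minkowski's inequality over the intervals of level $k<D$ yields

$$m_k(t)\le m_{k+1}(\sqrt2\,t)+4\sqrt\varepsilon.\tag{2}$$

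For $t_0:=1/(4\sqrt r)$, every $I$ satisfies

$$N_{t_0}(\mathbf f_I)\ge\|\mathbf f_I\|-t_0\sqrt r\ge\sqrt{17/18}-\tfrac14\ge\tfrac7{10}.$$

Apply (2) $j$ times, starting at level $D-j$. Since $2^{j/2}t_0\ge2/\sqrt s$ and $m_D$ is nonincreasing, we obtain $\frac7{10}\le\frac12+4j\sqrt\varepsilon$. □

It remains to prevent the leaves from having large entries. For small $r$, a packing argument does this.

**Proposition 3.2** *Let $s\in\{1,\dots,r\}$ satisfy $(36r/s)^s\le2^{D-4}$. Then $j:=\lceil\log_2(64r/s)\rceil\le D$, and*

$$\delta_r^{\max}(\mathsf T_D)\ge\frac1{400j^2}.$$

*Proof* We have $64r/s\le16(36r/s)^s\le2^D$, so $j\le D$. We may assume $\varepsilon\le\frac1{18}$. For a leaf $I$, put $\mathbf g_I:=(\mathbf f_I-\frac2{\sqrt s}\mathbf e)_+$. This vector has norm at most 2 and at most $s$ nonzero entries.

Call $I$ *heavy* if $\|\mathbf g_I\|\ge\frac13$. Since $0\le\mathbf g_I\le\mathbf f_I$, distinct heavy leaves satisfy

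$$\|\mathbf g_I-\mathbf g_{I'}\|^2\ge\tfrac29-2\varepsilon\ge\tfrac19 .$$

By comparison of volumes, a ball of radius 2 in $\mathbb R^s$ contains at most $13^s$ points at mutual distance at least $\frac13$. So there are at most $\binom rs13^s\le(36r/s)^s\le2^{D-4}$ heavy leaves. It follows that

$$m_D(2/\sqrt s)^2\le\frac19+\frac{1+\varepsilon}{16}\le\frac14,$$

and Lemma 3.1 applies. □

The matrix $\mathsf T_D$ has cp-rank $2^D$. To obtain bounds for larger $r$, we add functions that cut across the leaves.

**Proposition 3.3** *Let $d$ be a power of two with $1\le d\le2^D$ and $64r\le d\,2^D$. Then*

$$E(3\cdot2^D,r)\ge\min\left\{\frac1{36d},\frac1{400D^2}\right\}.$$

*Proof* Partition the leaves into groups of size $d$, and cut every leaf into $d$ equal pieces. For a group $I_1,\dots,I_d$, let $U_b$ be the union of the $b$-th pieces of its leaves. The functions $\chi_{U_1},\dots,\chi_{U_d}$ are orthonormal, and

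$$\langle\chi_{I_a},\chi_{U_b}\rangle=\frac1d,\qquad\sum_a\chi_{I_a}=\sum_b\chi_{U_b}.\tag{3}$$

Adding these functions for all groups enlarges $\mathsf T_D$ to a Gram matrix of order less than $3\cdot2^D$. Suppose that it is approximated by vectors in $\mathbb R^r_+$ with error $\varepsilon\le1/(36d)$.

Fix a group, and let $\mathbf f_a$ and $\mathbf g_b$ represent $\chi_{I_a}$ and $\chi_{U_b}$. Put $\mathbf f:=\sum_a\mathbf f_a$ and $\mathbf g:=\max_b\mathbf g_b$. By (3), $\|\mathbf f-\sum_b\mathbf g_b\|\le2d\sqrt\varepsilon$. By Lemma 1.1, $\|\sum_b\mathbf g_b-\mathbf g\|\le d\sqrt\varepsilon$. Therefore $\|\mathbf f-\mathbf g\|\le3d\sqrt\varepsilon$.

Let $t:=2/\sqrt d$, and consider a coordinate $l$ with $f_{al}>t$ for some $a$. Since $f_{al}\,g_l\le\max_b\langle\mathbf f_a,\mathbf g_b\rangle\le2/d$, we have $g_l<t$. Thus

$$\sum_a(f_{al}-t)_+\le f_l-t\le f_l-g_l .$$

Squaring and summing over these coordinates gives

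$$\frac1d\sum_aN_t(\mathbf f_a)^2\le\frac1d\|\mathbf f-\mathbf g\|^2\le9d\varepsilon\le\frac14.$$

This holds for every group, so $m_D(2/\sqrt d)\le\frac12$. Now apply Lemma 3.1 with $s=d$ and $j=D$. □

## 4 The Worst-Case Error

To reach $r$ close to $n^2/2$, we need a stable counterexample to the Drew–Johnson–Loewy bound. As in [6], the factors are constrained by the zeros of a copositive form. Here, in addition, each factor is the only one contributing to a certain entry.

**Proposition 4.1** *Let $0<\gamma<\frac12$. There are $n_\gamma$ and $c_\gamma>0$ such that, for $n\ge n_\gamma$ and $r\le(\frac12-\gamma)n^2$:*

(a) *$E(n,r)\ge c_\gamma/n$;*

(b) *some nonzero $\mathsf X\in\mathcal{CP}_n$ satisfies $\delta_r(\mathsf X)\ge c_\gamma\operatorname{tr}(\mathsf X)/n$.*

*Proof* Put $g:=\lceil2/\gamma\rceil$ and $p:=\lfloor n/g\rfloor-1$. Take $g$ groups, each consisting of $p$ *ordinary* indices and one *auxiliary* index. Call a pair of ordinary indices from different groups a *cross pair*. For large $n$, the number $N=\binom g2p^2$ of cross pairs satisfies $N-r\ge\gamma n^2/2$.

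For each cross pair, take the 0–1 vector supported on this pair and on the auxiliary indices of the other $g-2$ groups. Let $\mathsf X$ be the sum of $\mathbf x\mathbf x^\top$ over these $N$ vectors. Its order is at most $n$, and its entry at every cross pair equals one.

For a nonnegative vector $\mathbf x$, let $s_i$ be the sum of its entries in group $i$, and let $t$ be the sum of all its ordinary entries. Define

$$Q(\mathbf x):=\sum_{i=1}^g\ \sum_{\substack{u\ne v\\\text{in group }i}}x_ux_v+\sum_{i=1}^g\Big(s_i-\frac t2\Big)^2 .$$

This form vanishes on the $N$ vectors above, and its matrix has entries of modulus at most $2g$.

We claim that for each nonnegative $\mathbf x$ there is a pair $P(\mathbf x)$ of ordinary indices such that the remaining ordinary entries sum to at most $6g\sqrt{Q(\mathbf x)}$. In each group, replace one largest entry by $t/2$ and all other entries by zero. By Lemma 1.1, this changes $\mathbf x$ by at most $3g\sqrt{Q(\mathbf x)}$ in the $\ell_1$-norm. Let $k$ of the selected indices be ordinary. If $k=2$, they form the required pair. Otherwise $t/2\le|t-kt/2|\le3g\sqrt{Q(\mathbf x)}$, and any pair will do.

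Now let $\mathsf Y=\sum_{l=1}^r\mathbf x_l\mathbf x_l^\top$ with nonnegative $\mathbf x_l$, and put $\eta:=\sum_{u,v}|X_{uv}-Y_{uv}|$. Then

$$\sum_lQ(\mathbf x_l)\le2g\eta,\qquad\sum_lt(\mathbf x_l)^2\le4N+\eta\le2n^2+\eta.$$

At least $N-r$ cross pairs differ from all $P(\mathbf x_l)$. The entries of $\mathsf Y$ at these pairs sum to at least $N-r-\eta$. By the claim, $\mathbf x_l$ contributes at most $6g\,t(\mathbf x_l)\sqrt{Q(\mathbf x_l)}$ to this sum. The Cauchy–Schwarz inequality gives

$$\frac{\gamma n^2}2-\eta\le6g\sqrt{2g\eta\,(2n^2+\eta)} .$$

Hence $\eta\ge c\,n^2$ for some $c>0$ depending only on $\gamma$.

Part (b) follows from $\|\mathsf X-\mathsf Y\|\ge\eta/n$ and $\operatorname{tr}\mathsf X=gN\le gn^2$. For (a), scale $\mathsf X$ to unit diagonal. An approximation of the scaled matrix with entrywise error $\varepsilon$ scales back to a matrix $\mathsf Y$ of the same cp-rank with

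$$\eta\le\varepsilon\Big(\sum_u\sqrt{X_{uu}}\Big)^2\le\varepsilon\,(n^{3/2}+gn)^2,$$

because ordinary diagonal entries are at most $n$ and auxiliary ones are at most $n^2$. So $\varepsilon\ge c/((g+1)^2n)$. □

We can now prove the main result.

**Theorem 4.2** *Put $\Lambda:=\log(2+r/\log n)$. There is an absolute constant $C$ such that, for all $n\ge2$ and $r\ge1$,*

$$E(n,r)\le C\min\{\Lambda^{-2},\,n/r\}.$$

*For each $0<\gamma<\frac12$, there are $n_\gamma$ and $c_\gamma>0$ such that, for $n\ge n_\gamma$ and $1\le r\le(\frac12-\gamma)n^2$,*

$$E(n,r)\ge c_\gamma\min\{\Lambda^{-2},\,n/r\}.$$

*Proof* Proposition 2.4 gives $E(n,r)\le368n/r$. If $r/\log n\ge e^{26}$, then Theorem 2.2 with $\varepsilon=(26/\log(r/\log n))^2$ gives $E(n,r)=O(\Lambda^{-2})$. Otherwise $\Lambda\le27$, and $E(n,r)\le1$ suffices.

For the lower bound, choose $D$ with $3\cdot2^D\le n<6\cdot2^D$. We distinguish three cases.

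*Case 1: $r\le2^D/576$.* Let $s$ be the largest integer admissible in Proposition 3.2. It exists because $s=1$ is admissible. Put $y:=r/s\ge1$. Since $2^{D-4}\ge36$, we have $n<96\cdot2^{D-4}\le(2^{D-4})^3$. If $s<r$, maximality implies

$$\tfrac13\log n\le\log2^{D-4}<(s+1)\log\frac{36r}{s+1}\le\frac{2r}y\log(36y)\le\frac{8r}{\sqrt y}.$$

So either $y=1$ or $\sqrt y\le24r/\log n$. In both cases $\lceil\log_2(64y)\rceil=O(\Lambda)$, and Proposition 3.2 gives $E(n,r)=\Omega(\Lambda^{-2})$.

*Case 2: $2^D/576<r\le4^D/64$.* Let $d\ge1$ be the least power of two with $d\ge64r/2^D$. Then $d\le2^D$ and $d\le576r/2^D=O(r/n)$. Also $D=O(\Lambda)$, because $r>n/3456$. Proposition 3.3 gives the assertion.

*Case 3: $r>4^D/64$.* Here $n/r<2304/n$, and Proposition 4.1(a) applies. □

In particular, the dimension in Theorem 2.2 is optimal up to the constant in the exponent.

**Corollary 4.3** *There are absolute constants $c,\varepsilon_0>0$ with the following property. If $\log^{-2}n\le\varepsilon\le\varepsilon_0$ and $E(n,r)\le\varepsilon$, then $r\ge e^{c/\sqrt\varepsilon}\log n$.*

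*Proof* For small $\varepsilon_0$, the assumptions force $n$ to be large. If $r\le n$, Theorem 4.2 with $\gamma=\frac14$ gives $\Lambda=\Omega(\varepsilon^{-1/2})$, which implies the assertion. If $r>n$, then $r\ge\sqrt n\log n\ge e^{1/(2\sqrt\varepsilon)}\log n$. □

**Remark 4.4** Theorem 4.2 also covers nonsymmetric matrices. Let $\delta^{\max}_\infty(\mathsf X)$ be the entrywise distance from $\mathsf X\in\mathbb R^{n\times n}$ to $\mathcal{CP}_n$. If $\|\mathsf X\|_{\max}\le1$, then a nearest completely positive matrix lies in $2\,\mathcal C_n$. By the triangle inequality,

$$E(n,r)\le\max_{\|\mathsf X\|_{\max}\le1}\big(\delta_r^{\max}(\mathsf X)-\delta_\infty^{\max}(\mathsf X)\big)\le2E(n,r).$$

We return to the Frobenius distance of [5]. Part (a) below is Maurey's argument [17], and part (b) shows that it is sharp almost up to the maximal cp-rank.

**Theorem 4.5**

(a) *Let $\mathsf Y$ be the Frobenius projection of $\mathsf X\in\mathbb R^{n\times n}$ onto $\mathcal{CP}_n$. Then $\delta_r(\mathsf X)^2\le\|\mathsf X-\mathsf Y\|^2+(\operatorname{tr}\mathsf Y)^2/r$.*

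(b) *For each $0<\gamma<\frac12$, there are $n_\gamma$ and $c_\gamma>0$ such that, for $n\ge n_\gamma$ and $1\le r\le(\frac12-\gamma)n^2$, some nonzero $\mathsf X\in\mathcal{CP}_n$ satisfies $\delta_r(\mathsf X)\ge c_\gamma\operatorname{tr}(\mathsf X)/\sqrt r$.*

*Proof* (a) Write $\mathsf Y$ as the expectation of $(\operatorname{tr}\mathsf Y)\,\mathbf a\mathbf a^\top$ for a random nonnegative unit vector $\mathbf a$. The average $\mathsf Y_r$ of $r$ independent copies satisfies

$$\mathbb E\|\mathsf X-\mathsf Y_r\|^2=\|\mathsf X-\mathsf Y\|^2+\mathbb E\|\mathsf Y-\mathsf Y_r\|^2\le\|\mathsf X-\mathsf Y\|^2+(\operatorname{tr}\mathsf Y)^2/r.$$

(b) Let $n'$ be the least integer with $n'\ge n_\gamma$ and $r\le(\frac12-\gamma)n'^2$. Then $n'\le n$, and $n'/\sqrt r$ is bounded in terms of $\gamma$. Apply Proposition 4.1(b) in order $n'$ and pad with zeros. □

## 5 Nonsymmetric Factorizations

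The exponential cost in Theorem 2.2 arises because rows and columns must be represented by the same vectors. Without this requirement, each ratio of scales can be treated separately.

**Theorem 5.1** *Let $X_{ab}=\langle\mathbf x^a,\mathbf y^b\rangle$ for $1\le a,b\le n$, where all vectors are nonnegative and of length at most one. This includes every $\mathsf X\in\mathcal C_n$. For $0<\varepsilon\le1$, there is a nonnegative matrix $\mathsf Y$ with*

$$\|\mathsf X-\mathsf Y\|_{\max}\le\varepsilon\qquad\text{and}\qquad\operatorname{rank}_+(\mathsf Y)=O(\varepsilon^{-3}\log n).$$

*Proof* For $0<t\le1$, let $\kappa(t)\ge0$ be the integer with $2^{-\kappa(t)}\le t<2^{1-\kappa(t)}$. Write $\mathsf X=\sum_{s\in\mathbb Z}\mathsf X^{(s)}$, where $X_{ab}^{(s)}$ collects the positive terms $x_i^ay_i^b$ with $\kappa(y_i^b)-\kappa(x_i^a)=s$. We approximate $\mathsf X^{(s)}$ within $\varepsilon_s:=2^{-|s|/4}\varepsilon/12$. These errors sum to less than $\varepsilon$. By transposition, it suffices to treat $s\ge0$.

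Put $w_{(i,k)}:=2^{-k}$ for $k\ge0$. Let $u^a_{(i,k)}:=x_i^a$ if $\kappa(x_i^a)=k$, let $v^b_{(i,k)}:=y_i^b$ if $\kappa(y_i^b)=k+s$, and let all other entries be zero. Only finitely many coordinates are used. We have

$$\mathbf u^a\le2\mathbf w,\qquad\mathbf v^b\le2^{1-s}\mathbf w,\qquad\langle\mathbf w,\mathbf u^a\rangle\le1,\qquad\langle\mathbf w,\mathbf v^b\rangle\le2^s,$$

and therefore $X^{(s)}_{ab}=\langle\mathbf u^a,\mathbf v^b\rangle\le2^{1-s}$.

If $\varepsilon_s\ge2^{1-s}$, use the zero matrix. This leaves $O(\log(2/\varepsilon))$ values of $s$. For these, Lemma 2.1 applies with $KK'S\rho=8\cdot2^{-s}$ and gives nonnegative rank at most $1+O(2^{-s/4}\varepsilon^{-3}\log n)$. Summing over $s$ proves the claim. □

The power 3 cannot be lowered, even if $\log n$ is replaced by a fixed power of $\log n$. The proof uses a moment version of the level-one inequality for functions on the discrete cube [16].

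**Theorem 5.2** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $\log n\ge C\log^2(1/\varepsilon)$, then there is $\mathsf X\in\mathcal C_n$ such that every nonnegative $\mathsf Y$ with $\|\mathsf X-\mathsf Y\|_{\max}\le\varepsilon$ satisfies*

$$\operatorname{rank}_+(\mathsf Y)\ge\frac{c}{\varepsilon^3\log(1/\varepsilon)}.$$

*Proof* Put $d:=\lfloor1/(64\varepsilon^2)\rfloor$, $k:=\lceil2\log(1/\varepsilon)\rceil$ and $T:=1/(300k\varepsilon)$. By [2], there is a multiset $\Sigma\subseteq\{-1,1\}^d$ of size at most $2(2d)^k$ such that any $2k$ coordinates of a uniformly chosen $\sigma\in\Sigma$ are independent and unbiased. Define $\mathsf A$ by

$$A_{\sigma\sigma'}:=\frac12+\frac{\langle\sigma,\sigma'\rangle}{2d}\qquad(\sigma,\sigma'\in\Sigma).$$

This entry is the fraction of coordinates in which $\sigma$ and $\sigma'$ agree, so $\mathsf A$ is completely positive with unit diagonal. Let $\mathsf X$ be the direct sum of $\lceil1/\varepsilon\rceil$ copies of $\mathsf A$. Its order is $\exp(O(\log^2(1/\varepsilon)))$.

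Suppose that $\mathsf Y=\sum_{l=1}^r\mathbf u_l\mathbf v_l^\top$, with nonnegative factors, is entrywise within $\varepsilon$ of $\mathsf X$. We show that $r\le dT/6$ is impossible, which proves the theorem.

Let $\bar u_l,\bar v_l$ be the means of $\mathbf u_l,\mathbf v_l$, and let $\bar u_{li},\bar v_{li}$ be their means on block $i$. Averaging all entries of $\mathsf Y$ gives $\sum_l\bar u_l\bar v_l\le2\varepsilon$. Call $l$ *active* on block $i$ if $\bar u_{li}>T\bar u_l$. On average over $i$, at most $r/T$ terms are active, and the sum of $\bar u_{li}\bar v_{li}$ over inactive terms is at most $2T\varepsilon$. By Markov's inequality, some block $i$ has at most $3r/T\le d/2$ active terms and satisfies

$$\sum_{l\text{ inactive}}\mu_l\le\mu:=6T\varepsilon=\frac1{50k},\qquad\text{where }\mu_l:=\bar u_{li}\bar v_{li}.$$

From now on, restrict everything to this block.

Put $\mathbf a_l:=\mathbb E[u_l(\sigma)\sigma]$ and $\mathbf b_l:=\mathbb E[v_l(\sigma)\sigma]$. Let $\mathsf P$ be the orthogonal projector onto the orthogonal complement of the active $\mathbf a_l$, so that $\operatorname{tr}\mathsf P\ge d/2$. For independent $\sigma,\sigma'$, define $\Psi(\mathsf Z):=\mathbb E[Z_{\sigma\sigma'}\,\sigma^\top\mathsf P\sigma']$. Since $\sigma$ has mean zero and identity covariance,

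$$\Psi(\mathsf A)=\frac{\operatorname{tr}\mathsf P}{2d}\ge\frac14,\qquad|\Psi(\mathsf A-\mathsf Y)|\le\varepsilon\sqrt{\operatorname{tr}\mathsf P}\le\frac18.$$

Therefore

$$\frac18\le\Psi(\mathsf Y)=\sum_l\mathbf a_l^\top\mathsf P\mathbf b_l\le\sum_{l\text{ inactive}}\|\mathbf a_l\|\,\|\mathbf b_l\|.\tag{4}$$

For every unit vector $\mathbf z$, Khintchine's inequality and $2k$-wise independence give $\mathbb E\langle\mathbf z,\sigma\rangle^{2k}\le(2k)^k$. With $\theta:=1/(2k)$, Hölder's inequality then yields

$$\|\mathbf a_l\|\le\sqrt{2k}\;\bar u_{li}^{\,1-\theta}\,(\max\mathbf u_l)^\theta,$$

and likewise for $\mathbf b_l$. Also $(\max\mathbf u_l)(\max\mathbf v_l)\le\|\mathsf Y\|_{\max}\le2$. By concavity, the right-hand side of (4) is at most

$$2k\,2^\theta\sum_{l\text{ inactive}}\mu_l^{1-\theta}\le2k\mu\,(2r/\mu)^\theta .$$

Since $2r/\mu=100kr\le\varepsilon^{-3}$, this is at most $e^{3/4}/25<\frac18$, a contradiction. □

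A completely positive matrix of nonnegative rank $q$ has rank at most $q$, and hence cp-rank at most $\binom{q+1}2$; see [19]. No polynomial relation of this kind survives entrywise approximation.

**Corollary 5.3** *Let $D\ge1$, $n=2^{D+1}-1$ and $\varepsilon=1/(500D^2)$. Some symmetric matrix of nonnegative rank $O(\log^7n)$ is entrywise within $\varepsilon$ of $\mathsf T_D$. Every completely positive matrix entrywise within $\varepsilon$ of $\mathsf T_D$ has cp-rank greater than $n/1152$.*

*Proof* For the first assertion, take the symmetric part of the matrix from Theorem 5.1. This at most doubles the nonnegative rank and does not increase the error. For the second, note that $1\le r\le n/1152$ implies $36r\le2^{D-4}$. Proposition 3.2 with $s=1$ then gives $\delta_r^{\max}(\mathsf T_D)\ge1/(400D^2)>\varepsilon$. □

## References

1. Abbasi, P., Klingler, A., Netzer, T.: Approximate completely positive semidefinite factorizations and their ranks. Linear Algebra Appl. **677**, 323–336 (2023)
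2. Alon, N., Babai, L., Itai, A.: A fast and simple randomized parallel algorithm for the maximal independent set problem. J. Algorithms **7**, 567–583 (1986)
3. Alon, N., Klartag, B.: Optimal compression of approximate inner products and dimension reduction. In: Proc. 58th IEEE FOCS, pp. 639–650 (2017)
4. Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. **41**, 1704–1721 (2012)
5. Bomze, I.M., Dür, M.: A square departure from symmetry in matrix cones. Vietnam J. Math. (2024). https://doi.org/10.1007/s10013-024-00722-x
6. Bomze, I.M., Schachinger, W., Ullrich, R.: New lower bounds and asymptotics for the cp-rank. SIAM J. Matrix Anal. Appl. **36**, 20–37 (2015)
7. Broder, A.Z., Charikar, M., Frieze, A.M., Mitzenmacher, M.: Min-wise independent permutations. J. Comput. Syst. Sci. **60**, 630–659 (2000)
8. Cycon, H.L., Froese, R.G., Kirsch, W., Simon, B.: Schrödinger Operators. Springer, Berlin (1987)
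9. van Dam, W., Hayden, P.: Universal entanglement transformations without communication. Phys. Rev. A **67**, 060302 (2003)
10. De las Cuevas, G., Klingler, A., Netzer, T.: Approximate tensor decompositions: disappearance of many separations. J. Math. Phys. **62**, 093502 (2021)
11. Drew, J.H., Johnson, C.R., Loewy, R.: Completely positive matrices associated with M-matrices. Linear Multilinear Algebra **37**, 303–310 (1994)
12. Johnson, W.B., Lindenstrauss, J.: Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. **26**, 189–206 (1984)
13. Larsen, K.G., Nelson, J.: Optimality of the Johnson–Lindenstrauss lemma. In: Proc. 58th IEEE FOCS, pp. 633–638 (2017)
14. Lavi, Y.: A linear gap for the maximal cp-rank. arXiv:2610.02289 (2026)
15. Lovett, S., Meka, R.: Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. **44**, 1573–1582 (2015)
16. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press, Cambridge (2014)
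17. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. 5. École Polytechnique, Palaiseau (1981)
18. Reis, V., Rothvoss, T.: Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614 (2022)
19. Shaked-Monderer, N., Berman, A.: Copositive and Completely Positive Matrices. World Scientific, Hackensack, NJ (2021)
20. Vandaele, A.: Strong NP-hardness of rank-2 nonnegative matrix factorization. arXiv:2610.21874 (2026)
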